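# After Distributed PCA: Tight Communication Bounds for Approximate Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a non-negative matrix $P\in\mathbb R^{n\times d}$ are split among $s$ servers, which want a non-negative factorization of inner dimension $r$. Distributed PCA reduces the dimension of this problem, but not the number of points. We determine how much communication is still needed. Suppose the squared error may be a constant factor larger than the optimum, plus $\nu\|P\|_F^2$, and let $\gamma=\frac{r-2}{r+2}$. Up to factors polynomial in $r$ and $\log(sd/\nu)$, the randomized communication complexity is $sd+s(s\nu)^{-\gamma}$ and the deterministic complexity is $sd+s\nu^{-\gamma}$. The same exponent governs purely relative error, with the signal-to-noise ratio in place of $1/\nu$. Thus, in contrast to PCA and $k$-means, the worst-case cost grows polynomially as the data get cleaner. The protocols use a constant number of rounds, and the lower bounds allow any number.

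## 1 Introduction

When a data set is stored on many servers, a common plan is to reduce its dimension by Principal Component Analysis (PCA) and then fit a model to the projected points. Building on Feldman et al. (2013), Balcan, Kanchanapally, Liang and Woodruff (2014) justified this plan for $\ell_2$-error fitting. In the algorithm they analyze, **disPCA**, the servers send truncated singular value decompositions (SVDs) to a coordinator, which merges them. Its *close projection* property preserves the cost of every model that lies in a low dimensional subspace.

They name $k$-means and Non-Negative Matrix Factorization (NMF) among the applications. For $k$-means they complete the plan with a distributed coreset, and the number of words sent does not depend on the number of points. For NMF they describe the variant in which only the basis is non-negative. The cost is then a distance to a subspace, so the local SVDs suffice. In the usual problem (Lee and Seung, 2001),
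$$\mathrm{OPT}=\min\{\|P-WH\|_F^2:\ W\in\mathbb R_{\ge0}^{n\times r},\ H\in\mathbb R_{\ge 0}^{r\times d}\},$$
both factors are non-negative. The cost is a distance to a cone, and second moments do not determine it.

This leaves two questions. How much must the servers communicate after PCA to reach a given accuracy? And since disPCA is deterministic, can the remaining step be deterministic at no extra cost?

We call $H$ an *$(\alpha,\nu)$-solution* if its error, with the best $W$, is at most $\alpha\,\mathrm{OPT}+\nu\|P\|_F^2$. The fast algorithm of Balcan et al. has a mixed guarantee of a similar form. Throughout,
$$\gamma=\frac{r-2}{r+2}.$$

**Our Contributions.** For every constant $\alpha>1$ we answer both questions, up to factors polynomial in $r$ and $\log(sd/\nu)$. A tilde hides these factors.

*Improved Communication:* After disPCA, sampling points by squared norm needs $\tilde O(1/\nu)$ samples. We give a randomized protocol with total communication $\tilde O(sd+s(s\nu)^{-\gamma})$ (Theorem 2), and a deterministic one with $\tilde O(sd+s\nu^{-\gamma})$ (Theorem 4). The dependence on $1/\nu$ is polylogarithmic for $r=2$. It is $\nu^{-1/5}$ for $r=3$ and $\nu^{-1/3}$ for $r=4$.

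*Matching Lower Bounds:* Both protocols are optimal in $s$, $d$ and $\nu$ simultaneously (Corollary 8). In particular, randomization saves a factor $s^\gamma$ in the accuracy term when $s\nu\le 1$, and no more. The bounds apply to every interactive protocol that finds one good factorization, whether or not it builds a summary of the data.

*Relative Error:* If the signal-to-noise ratio $\|P\|_F^2/\mathrm{OPT}$ is at most $\kappa$, a constant-factor approximation costs $\tilde O(sd+s(\kappa/s)^\gamma)$ bits. The dependence on $\kappa$ is optimal (Remark 3).

We count only communication, since NMF is NP-hard even on one machine (Vavasis, 2009). We have not optimized the polynomial factors in $r$ or in $1/(\alpha-1)$.

**Related Work.** Boutsidis et al. (2016) give optimal protocols for distributed PCA, and Huang et al. (2021) separate randomized from deterministic covariance sketching. For NMF, Kannan et al. (2016) bound the communication in one iteration of alternating methods, and Benson et al. (2014) treat near-separable matrices. Van Buskirk et al. (2017) approximate conic hulls by a few input points. Feldman and Tassa (2015) give coresets for constrained low rank approximation and an approximation scheme for rank-one NMF. Theorem 5 shows that when both factors are constrained and $r\ge3$, the size of a summary must depend on the noise level. We know of no earlier work that determines the tradeoff between accuracy and communication for NMF.

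Our protocols use sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011), which Balcan et al. (2013) applied to distributed clustering. Bounding sensitivities by repeatedly removing a kernel, and transferring them from projected data, are ideas of Varadarajan and Xiao (2012a,b). The kernel is that of Dudley (1974) and Bronshteyn and Ivanov (1975).

Our lower bounds use the view of NMF as nesting a simplex between two polytopes (Vavasis, 2009). The closest construction is the planar gadget of Arora et al. (2012), which has a prescribed set of feasible triangles and is used to bound running time. Ours works in every dimension and tolerates error of the order needed to match the upper bound.

## 2 Preliminaries

**Communication Model.** There are $s\ge2$ servers, each with a private channel to a coordinator. Server $i$ holds $P_i\in\mathbb R_{\ge0}^{n_i\times d}$, and $P$ is the vertical concatenation of these matrices. The data are not centered, $n$ is unrestricted, and $2\le r\le d$. At the end every server must know $H$, so that it can compute its own rows of $W$.

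The cost of a protocol is the worst-case total number of bits sent. Randomized protocols use private coins and succeed with probability at least $2/3$. For an accuracy parameter $\epsilon$, a word has $O(\log\frac{sd}{\epsilon\nu})$ bits. We assume that one word specifies $\|P_i\|_F^2$ within a factor of two.

**NMF as $\ell_2$-Error Fitting.** The letter $H$ always denotes a matrix in $\mathbb R_{\ge0}^{r\times d}$, and $C_H=\{wH:w\ge0\}$ is the cone of its rows. For a real matrix $A$ with rows $a_j$, let
$$\mathrm{cost}(A,H)=\sum_j\mathrm{dist}^2(a_j,C_H)=\min_{W\ge0}\|A-WH\|_F^2 .$$
The function $\mathrm{dist}(\cdot,C_H)$ is convex, $1$-Lipschitz and positively homogeneous. By the Eckart–Young theorem, $\mathrm{cost}(A,H)\ge\sum_{j>r}\sigma_j^2(A)$.

**Definition 1.** A real matrix $Q$ is an *$(\epsilon,\nu)$-summary* of $P$ if there is a constant $c_0\ge0$ such that, for all $H$,
$$|\mathrm{cost}(Q,H)+c_0-\mathrm{cost}(P,H)|\le\epsilon\big(\mathrm{cost}(P,H)+\nu\|P\|_F^2\big).$$

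If $H$ minimizes $\mathrm{cost}(Q,\cdot)$, then $(1-\epsilon)\,\mathrm{cost}(P,H)\le(1+\epsilon)\mathrm{OPT}+2\epsilon\nu\|P\|_F^2$. So for $\epsilon\le1/3$ it is a $(1+3\epsilon,\nu)$-solution.

## 3 Protocols for Distributed NMF

Recall disPCA with parameter $t$. Server $i$ sends the matrix $Y_i$ whose rows are the top $t$ right singular vectors of $P_i$, scaled by their singular values. The coordinator stacks these into $Y$ and returns the matrix $V\in\mathbb R^{d\times t}$ of the top $t$ right singular vectors of $Y$. If $t\ge d$, take $V=I$. The next lemma is the guarantee of Balcan et al. (2014), stated for cones.

**Lemma 1.** *Let $\epsilon\in(0,1)$, $t=r+\lceil32r/\epsilon^2\rceil$, $\tilde P=PVV^\top$ and $c_0=\|P\|_F^2-\|\tilde P\|_F^2$. Then for all $H$,*
$$|\mathrm{cost}(\tilde P,H)+c_0-\mathrm{cost}(P,H)|\le\epsilon\,\mathrm{cost}(P,H).$$

Algorithm 1 samples the projected points, using scores defined in Lemma 3 below.

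> **Algorithm 1: Distributed NMF**
>
> **Input:** $\{P_i\}_{i=1}^s$, $r$, and $\epsilon,\nu\in(0,1/3]$.
>
> 1. Run disPCA with the $t$ of Lemma 1 for accuracy $\epsilon/4$. Send all servers $V$ and a number $\lambda\in[\frac\nu2\|P\|_F^2,\ \nu\|P\|_F^2]$.
> 2. Server $i$ computes scores $\psi_j$ for the rows of $P_iVV^\top$, with parameters $\lambda$ and $K=\max\{1,(s\nu)^{-1/(r+2)}\}$.
> 3. It keeps row $j$ independently with probability $\pi_j=\min\{1,B\psi_j\}$, where $B=\Theta(\frac{rt}{\epsilon^2}\log\frac r{\epsilon\nu})$. It sends the $t$ coordinates of each kept row, divided by $\sqrt{\pi_j}$.
> 4. The coordinator maps these rows back to $\mathbb R^d$, stacks them into $Q$, and broadcasts a minimizer $H$ of $\mathrm{cost}(Q,\cdot)$.

**Theorem 2.** *With probability at least $4/5$, Algorithm 1 computes an $(\epsilon,\nu)$-summary, and hence a $(1+3\epsilon,\nu)$-solution, using*
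$$O\!\left(\frac{srd}{\epsilon^2}+\frac{r^6}{\epsilon^6}\log^2\!\frac r{\epsilon\nu}\cdot s\big(1+(s\nu)^{-\gamma}\big)\right)\ \text{words}.$$

**Remark 1.** The global stage of disPCA does more than shorten the sampled rows. It puts all of them in one $t$-dimensional subspace, where the cost of $H$ depends on only $O(rt)$ parameters. This keeps $B$ independent of $s$ and $d$.

The main step is to bound the share of the cost that a single point can carry.

**Lemma 3.** *Let $A$ be a real matrix with rows $a_j$. Let $\lambda>0$, $K\ge1$ and $\kappa=\|A\|_F^2/\lambda$. There are scores $\psi_j\ge0$ such that*
$$\mathrm{dist}^2(a_j,C_H)\le\psi_j\big(\mathrm{cost}(A,H)+\lambda\big)\quad\text{for all }j\text{ and }H,\tag{1}$$
*and $\sum_j\psi_j=O\big(r^3K^{r-2}\log(2+r\kappa)+r\kappa K^{-4}\big)$.*

**Proof Sketch:** We may assume that $A$ has rank $r$. After rescaling, its rows lie in $2r$ bounded pieces of dimension $r-1$. In that dimension, about $K^{r-2}$ points approximate a convex hull within distance about $K^{-2}$. If a point is much farther than $K^{-2}$ from a cone, then every such kernel contains a point almost as far, and these points share the cost. The other points cost about $K^{-4}\|A\|_F^2$ in total, which we charge to $\lambda$. ∎

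Summed over the servers, the scores total $\tilde O(sK^{r-2}+\nu^{-1}K^{-4})$. Balancing the two terms gives the exponent $\gamma$. If each server instead has to meet the guarantee by itself, we get a deterministic protocol.

**Theorem 4.** *There is a deterministic protocol in which each server sends one message and the coordinator obtains an $(\epsilon,\nu)$-summary. It uses $O\big(\frac{srd}{\epsilon^2}+\frac{r^6}{\epsilon^6}\log^2\frac r{\epsilon\nu}\cdot s\nu^{-\gamma}\big)$ words.*

Complete proofs for this section are in Appendix A.

## 4 Lower Bounds for Distributed NMF

A protocol needs to find only one good $H$, so interaction might seem to allow large savings over a summary. The next theorem rules this out.

**Theorem 5.** *Let $r\ge3$, $d\ge2r$, $\alpha\ge1$ and $\nu\in(0,1/3]$. Suppose a protocol gives the coordinator an $(\alpha,\nu)$-solution on all inputs with $\mathrm{OPT}\ge\nu\|P\|_F^2$. Then the number of bits it uses is at least*

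*(a) $\displaystyle\Omega\Big(\frac{s(\alpha s\nu)^{-\gamma}}{r^{30}\log^2(1/\nu)}\Big)-O(s)$ if it is randomized;*

*(b) $\displaystyle\Omega\Big(\frac{s(\alpha\nu)^{-\gamma}}{\alpha\, r^{37}\log^2(1/\nu)}\Big)-O(s)$ if it is deterministic.*

Both parts rest on a point set that no cone fits well, but that can be fitted exactly once any one of many disjoint groups is deleted.

**Lemma 6.** *Let $r\ge3$ and $M\ge1$ be integers. There are a set $\mathcal G\subset\mathbb R_{\ge0}^{2r-1}$ of at most $M+r$ vectors of squared norm at most $128r$, disjoint groups $G_1,\dots,G_N\subseteq\mathcal G$, and numbers $\eta,\Gamma$ with*
$$N\ge\frac M{32r^4\ln(M+1)},\qquad \frac{M^{-2/(r-2)}}{10^8r^{12}}\le\eta\le\frac1{12r},\qquad 1\le\Gamma=O(r^7\ln(M+1)),$$
*such that the following hold after padding with zeros to any dimension $d\ge 2r-1$.*

*(i) For each $k$ there is an $H_k$ whose cone contains $\mathcal G\setminus G_k$, with $\mathrm{cost}(G_k,H_k)\le\Gamma\eta^2$.*

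*(ii) For every $H$, some vector of $\mathcal G$ is at distance more than $\eta$ from $C_H$.*

*(iii) Some $r$ vectors of $\mathcal G$ that lie in no group form a matrix with $\sigma_r\ge1/(6r)$.*

**Proof Sketch:** In cross-section, $C_H$ is a simplex of dimension $r-1$. We construct a family of simplices with $r-2$ degrees of freedom. One vertex slides along a facet of the non-negative orthant, and the edges leaving it pivot on fixed *anchors* and end on other facets. The face opposite the sliding vertex then rolls along a curved surface.

We place *probes* just outside this surface, with spacing $\rho\approx M^{-1/(r-2)}$ and depth about $\rho^2$. Each simplex of the family cuts off only a few probes. For (ii), we show that any cone near the anchors has a generator near the range of the sliding vertex. Non-negativity bounds the coefficient of that generator on each anchor. By linearity, the coefficient is then negative on some probe. ∎

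If each server holds a subset of the groups, then $\|P\|_F^2$ is at most about $sM$. Missing a probe costs about $M^{-4/(r-2)}$ for each server that holds it. When $\nu sM\ll M^{-4/(r-2)}$, the protocol must find a group that nobody holds whenever there is one, and so it solves set disjointness. A deterministic protocol can be fooled into missing a probe held by half of the servers, which permits a larger $M$.

The term $sd$ is needed to deliver the answer.

**Proposition 7.** *If $d\ge30r$ and $\nu\le1/100$, then giving all servers an $(\alpha,\nu)$-solution takes $\Omega(sd)$ bits, for any $\alpha$.*

Complete proofs are in Appendix B. Proposition 7 absorbs the $O(s)$ terms of Theorem 5 and also covers $r=2$. Together with Section 3 it gives our main result.

**Corollary 8.** *Fix $\alpha>1$. For all $r,s\ge2$, $d\ge30r$ and $\nu\le1/100$, the communication complexity of computing an $(\alpha,\nu)$-solution is*
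$$\tilde\Theta\Big(sd+s\,(s\nu)^{-\frac{r-2}{r+2}}\Big)\ \text{ randomized},\qquad \tilde\Theta\Big(sd+s\,\nu^{-\frac{r-2}{r+2}}\Big)\ \text{ deterministic}.$$

**Remark 2.** A streaming algorithm gives a two-server protocol. So for fixed $r\ge3$ and $\alpha$, an algorithm that makes a constant number of passes over the rows needs $\tilde\Omega(\nu^{-\gamma})$ bits of memory.

**Remark 3.** Suppose that $\|P\|_F^2\le\kappa\,\mathrm{OPT}$. Running Algorithm 1 with $\nu=\epsilon/\kappa$ gives a $(1+4\epsilon)$-approximation with no additive error. Theorem 5 with $\nu=1/\kappa$ applies under exactly this promise. Hence the optimal dependence on $\kappa$ is $s(\kappa/s)^\gamma$ with randomization and $s\kappa^\gamma$ without it.

## A Guarantees for the Protocols

### A.1 Proof of Lemma 1

Let $T=\sum_{j>r}\sigma_j^2(P)$, $\beta=2T/(t-r)$ and $\Pi=VV^\top$. The matrix $P^\top P-Y^\top Y$ is positive semidefinite, with norm at most
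$$\sum_i\sigma_{t+1}^2(P_i)\le\frac1{t-r}\sum_i\sum_{j>r}\sigma_j^2(P_i)\le\frac\beta2 .$$
The matrix $Y^\top Y-\Pi Y^\top Y\Pi$ is also positive semidefinite, with norm $\sigma^2_{t+1}(Y)\le\sigma^2_{t+1}(P)\le\beta/2$. Hence $P^\top P=\Pi Y^\top Y\Pi+R$ with $0\preceq R\preceq\beta I$. It follows that
$$\|P-\tilde P\|_2^2\le\beta,\qquad\|P^\top P-\tilde P^\top\tilde P\|_2=\|R-\Pi R\Pi\|_2\le\beta.\tag{2}$$

Let the columns of $X$ be an orthonormal basis of the row space of $H$. For any $A$,
$$\mathrm{cost}(A,H)=\|A\|_F^2-\|AX\|_F^2+\mathrm{cost}(AXX^\top,H).$$
Compare $A=P$ with $A=\tilde P$. By (2), the middle terms differ by at most $r\beta$, and the square roots of the last terms differ by at most $\sqrt{r\beta}$. Therefore
$$|\mathrm{cost}(\tilde P,H)+c_0-\mathrm{cost}(P,H)|\le2\sqrt{r\beta\,\mathrm{cost}(P,H)}+2r\beta.\tag{3}$$
The lemma follows because $r\beta\le\epsilon^2T/16\le\epsilon^2\mathrm{cost}(P,H)/16$. ∎

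### A.2 Proof of Lemma 3

Fix orthonormal coordinates on an $r$-dimensional subspace of $\mathbb R^d$. We include a proof of the classical kernel bound in order to track its dependence on $r$.

**Fact 1.** *Let $\mathcal X$ be a finite nonempty subset of a facet of $[-1,1]^r$, and let $h=25\sqrt r/K^2$. There is a nonempty kernel $S\subseteq\mathcal X$ of size at most $k=2r^2K^{r-2}$ such that, for all $H$ and $x\in\mathcal X$,*
$$\max_{y\in S}\mathrm{dist}(y,C_H)\ge\mathrm{dist}(x,C_H)-h.$$

*Proof.* If $K<5$, then $h>\sqrt r\ge\mathrm{dist}(x,C_H)$ and any single point works. Otherwise let $m=r-1$ and $R=\sqrt r$. The facet lies in an $m$-dimensional ball of radius $R$. Take a maximal $(5R/K)$-separated set $\mathcal Y$ on the concentric sphere of radius $2R$. Comparing volumes in a shell gives
$$|\mathcal Y|\le(4K/5+1)^m-(4K/5-1)^m\le2mK^{m-1}.$$
For each point of $\mathcal Y$, write its nearest point in $\mathrm{conv}\,\mathcal X$ as a convex combination of at most $r$ points of $\mathcal X$, and put those points in $S$.

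Let $u$ be a unit direction parallel to the facet, and let $x\in\mathcal X$ maximize $\langle u,\cdot\rangle$. The sphere contains $y=x+au$ for some $a\ge R$. Take $y'\in\mathcal Y$ within $5R/K$ of $y$, and let $x'$ be its nearest point in $\mathrm{conv}\,\mathcal X$. Then $x'\in\mathrm{conv}\,S$ and $\langle y'-x',x-x'\rangle\le0$, so
$$a\langle u,x-x'\rangle\le\langle y-y',x-x'\rangle-\|x-x'\|^2\le\tfrac14\|y-y'\|^2 .$$
Thus the support functions of $\mathrm{conv}\,\mathcal X$ and $\mathrm{conv}\,S$ differ by at most $h$. Every point of $\mathcal X$ is therefore within $h$ of $\mathrm{conv}\,S$. The claim follows since $\mathrm{dist}(\cdot,C_H)$ is convex and $1$-Lipschitz. ∎

*Matrices of rank at most $r$.* Give zero rows score $0$. Split the other rows into $2r$ classes, by the position and sign of a coordinate of largest absolute value. Within a class, write $a_j=\sqrt{\omega_j}\,x_j$ with $\omega_j=\|a_j\|_\infty^2$. The points $x_j$ then lie on one facet of the cube.

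Give $x_j$ mass $\omega_j$ and run the following process, which does not depend on $H$. Choose a kernel of the points that still have positive mass, and drain each of its points at unit rate. Whenever a point is exhausted, choose a new kernel. Let $\tau_j$ be the time at which $x_j$ is exhausted, and set
$$\psi_j=\frac{4h^2\omega_j}\lambda+\frac{4\omega_j}{\tau_j+\lambda/r}.$$

Fix $H$ and let $\delta_j=\mathrm{dist}(x_j,C_H)\le\sqrt r$, so that $\mathrm{dist}^2(a_j,C_H)=\omega_j\delta_j^2$. If $\delta_j\le2h$, the first term of $\psi_j$ gives (1). Otherwise, at every time before $\tau_j$ some point at distance at least $\delta_j/2$ is being drained. Then
$$\mathrm{cost}(A,H)+\lambda\ge\tau_j\delta_j^2/4+\lambda\ge\delta_j^2(\tau_j+\lambda/r)/4,$$
and the second term gives (1).

The mass of $x_j$ is drained by time $\tau_j$. The total rate is at most $k$, and the process ends by time $\|A\|_F^2$. So in each class
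$$\sum_j\frac{\omega_j}{\tau_j+\lambda/r}\le\int_0^{\|A\|_F^2}\frac{k\,d\tau}{\tau+\lambda/r}=k\ln(1+r\kappa).$$
Over all classes, $\sum_j\psi_j\le4h^2\kappa+8rk\ln(1+r\kappa)$.

*General matrices.* Let $A'$ be the rank-$r$ SVD truncation of $A$, with rows $a_j'$ and scores $\psi'_j$. Let $T=\|A-A'\|_F^2>0$. Since $T\le\mathrm{cost}(A,H)$, we have $\mathrm{cost}(A',H)\le4\,\mathrm{cost}(A,H)$. Also
$$\mathrm{dist}^2(a_j,C_H)\le2\|a_j-a_j'\|^2+2\,\mathrm{dist}^2(a'_j,C_H).$$
Hence the scores $\psi_j=2\|a_j-a_j'\|^2/T+8\psi_j'$ satisfy (1). They sum to $2+8\sum_j\psi'_j$. ∎

### A.3 Proofs of Theorems 2 and 4

**Lemma 9.** *Let the rows of $A$ lie in a subspace of dimension at most $t$, where $t\ge r$. Suppose that (1) holds and $\|A\|_F^2\le\kappa\lambda$, and let $\epsilon\in(0,1)$. Sample and rescale rows as in Algorithm 1, with $B\ge C\frac{rt}{\epsilon^2}\log\frac{t(1+\kappa)}\epsilon$ for a large constant $C$. With probability at least $9/10$, the resulting matrix $Q$ satisfies*
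$$|\mathrm{cost}(Q,H)-\mathrm{cost}(A,H)|\le\epsilon(\mathrm{cost}(A,H)+\lambda)\quad\text{for all }H.$$

*Proof.* Fix $H$ and let $D=\mathrm{cost}(A,H)+\lambda$. The quantity $\mathrm{cost}(Q,H)$ is a sum of independent terms and has mean $\mathrm{cost}(A,H)$. By (1), each non-constant term lies in $[0,D/B]$, so the variance is at most $D^2/B$. By Bernstein's inequality, the error exceeds $\epsilon D/2$ with probability at most $2e^{-\epsilon^2B/10}$.

Every nonzero cone $C_H$ is generated by an $H$ with unit rows. For such an $H$, the matrix $HH^\top$ has unit diagonal and non-negative entries, so $\|w\|\le\|wH\|$ for $w\ge0$. The projection of $a$ on a cone has norm at most $\|a\|$. So if $V$ is an orthonormal basis of the subspace and $a=xV^\top$, then
$$\mathrm{dist}^2(a,C_H)=\min_{w\ge0,\ \|w\|\le\|a\|}\big(\|a\|^2-2w(HV)x^\top+w(HH^\top)w^\top\big).\tag{4}$$
The pair $(HV,HH^\top)$ has at most $2rt$ entries, all in $[-1,1]$. Changing each entry by at most $\xi$ changes (4) by at most $3t\xi\|a\|^2$.

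Take $\xi=\epsilon/(24t(1+\kappa))$, and choose one $H$ from each occupied cell of a grid of side $\xi$. With probability at least $9/10$, the Bernstein bound holds for all these representatives and for $H=0$. The case $H=0$ gives $\|Q\|_F^2\le2\|A\|_F^2+\lambda$. Passing from any $H$ to its representative then adds error at most $3t\xi(\|Q\|_F^2+2\|A\|_F^2)\le\epsilon\lambda/2$. ∎

**Proof of Theorem 2.** A server's cost is at most the total cost, so the local scores satisfy (1) for $A=\tilde P$. The local values of $\kappa$ sum to at most $2/\nu$, and our choice of $K$ gives $\nu^{-1}K^{-4}\le sK^{r-2}$. By Lemma 3, the scores sum to
$$\Psi=O\big(r^3\log(r/\nu)\cdot s(1+(s\nu)^{-\gamma})\big).$$
With probability at least $9/10$, at most $10B\Psi$ rows are sampled. The coordinator aborts if the stated communication bound would be exceeded. Each row takes $t$ words and the other steps take $O(std)$ words, which gives that bound.

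Apply Lemmas 1 and 9 with accuracy $\epsilon/4$, and note that $\mathrm{cost}(\tilde P,H)\le2\,\mathrm{cost}(P,H)$. This gives
$$|\mathrm{cost}(Q,H)+c_0-\mathrm{cost}(P,H)|\le\tfrac{3\epsilon}4\mathrm{cost}(P,H)+\tfrac\epsilon4\nu\|P\|_F^2 .$$

The remaining slack pays for rounding. Send $Y_i$ with Frobenius error $\xi\|P_i\|_F$. Send $V$ with error $\xi$, and let all parties re-orthonormalize it by the same rule. Then (2) holds with $\beta+O(\xi)\|P\|_F^2$ in place of $\beta$, which adds $O(\sqrt{r\xi})\|P\|_F^2$ to (3). Rounding $Q$ with Frobenius error $\xi\|P\|_F$ changes every cost by $O(\xi)\|P\|_F^2$. By (4) with $V=I$, rounding the unit rows of $H$ down to multiples of $\xi$ changes its cost by at most $\mathrm{poly}(d)\,\xi\|P\|_F^2$. So $\xi=(\epsilon\nu/d)^{O(1)}$ suffices, and every number fits in a word. ∎

**Proof of Theorem 4.** Apply the preceding proof to $P_i$ alone, with $s=1$. It shows that $P_i$ has an $(\epsilon,\nu)$-summary described by $O\big(\frac{rd}{\epsilon^2}+\frac{r^6}{\epsilon^6}\log^2\frac r{\epsilon\nu}\cdot\nu^{-\gamma}\big)$ words. Server $i$ sends the first such description in lexicographic order. Costs and squared norms add over the servers, so the stacked summaries form an $(\epsilon,\nu)$-summary of $P$. ∎

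## B Proofs of the Lower Bounds

In Sections B.1 and B.2, let $m=r-1\ge2$. Write $\bar y$ for the average coordinate of $y\in\mathbb R^m$, and set
$$\theta=\frac1{1000m^5},\qquad\tau=m\theta,\qquad\Delta=\{b\in\mathbb R^m:\ \bar b=1,\ b_i\le1+\theta\text{ for all }i\}.$$
The set $\Delta$ is a simplex with $m$ vertices and diameter at most $2\tau$. It contains the $(m-1)$-dimensional ball of radius $\theta$ about $\mathbf 1$, and all its points satisfy $\|b-\mathbf 1\|_\infty\le\tau$.

### B.1 A Cover with Many Disjoint Neighborhoods

Placing the probes on a grid would lose a factor exponential in $r$. The following lemma avoids this loss.

**Lemma 10.** *Let $M\ge1$ be an integer and $\mu=16m^2\ln(M+1)$. There are $\rho\in[\theta M^{-1/(m-1)},2\tau]$ and a $\rho$-cover $\mathcal W\subseteq\Delta$ of $\Delta$, with $|\mathcal W|\le M$, that have the following property. For $b\in\Delta$ let*
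$$G(b)=\{w\in\mathcal W:\|w-b\|\le\tfrac m{m-1}\rho\}.$$
*At least $M/(2m^2\mu)$ of these sets are pairwise disjoint and have size at most $\mu$.*

*Proof.* Let $\mathrm{cov}(\rho)$ be the least size of a $\rho$-cover with centers in $\Delta$. By volume, $\mathrm{cov}(\rho)\ge(\theta/\rho)^{m-1}$. Every point of $\Delta$ has a barycentric coordinate of at least $1/m$, so $\Delta$ is the union of $m$ copies of itself scaled by $\frac{m-1}m$. Hence
$$\mathrm{cov}(\rho)\le m\cdot\mathrm{cov}(\tfrac m{m-1}\rho).\tag{5}$$
Let $\rho$ be the smallest number of the form $2\tau(\frac{m-1}m)^j$, with $j\ge0$ an integer, such that $\mathrm{cov}(\rho)\le M$. Let $\mathcal W$ be a minimum $\rho$-cover. Then $\rho$ is in the stated range, and $|\mathcal W|>M/m$ by (5).

Balls in dimension $m-1$ have VC dimension $m$. By Sauer's lemma there are at most $(M+1)^m$ distinct sets $G(b)$, and all of them are nonempty. Select each point of $\mathcal W$ independently with probability $1/(4m)$. Then add one point from each set $G(b)$ of size more than $\mu$ that was missed. The expected number of points chosen is at most
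$$\frac{|\mathcal W|}{4m}+(M+1)^me^{-\mu/(4m)}\le\frac{|\mathcal W|}{2m}.$$
So some set $U'$ of at most this size meets every $G(b)$ of size more than $\mu$.

Take a maximal disjoint family of sets $G(b)$ of size at most $\mu$, and let $U$ be its union. Then $U\cup U'$ meets every $G(b)$, so it is a $\frac m{m-1}\rho$-cover. By (5) it has at least $|\mathcal W|/m$ points. Hence $|U|\ge|\mathcal W|/(2m)\ge M/(2m^2)$, and the family has at least $|U|/\mu$ members. ∎

### B.2 Proof of Lemma 6

**Construction.** Take $\rho$ and $\mathcal W$ from Lemma 10, and put
$$h=\Big(1+\frac1m\Big)\rho^2,\qquad z_*=\frac{m+h}{m+1},\qquad\eta=\frac{\rho^2}{100r^2}.$$
Write points of $\mathbb R^r$ as $v=(v_0;y)$ with $y\in\mathbb R^m$. For $u\in\mathbb R^m$ and $z\in\mathbb R$, define the linear map
$$q(u,z)=(v_0;\ 2v_0\mathbf 1-u),\qquad\text{where }v_0=\sum_iu_i-mz .$$
It is a bijection, with inverse $u=2v_0\mathbf 1-y$ and $z=(2-\frac1m)v_0-\bar y$. The anchors are
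$$a_i=q(e_i,0)=(1;\ 2\cdot\mathbf 1-e_i)\quad(1\le i\le m),$$
$$a_0=q(-(1-\tau)\mathbf 1,-1)=\big(m\tau;\ (1+(2m-1)\tau)\mathbf 1\big).$$
The probes are $p_w=q((w_1^2,\dots,w_m^2),z_*)$ for $w\in\mathcal W$. We embed $\mathbb R^r$ in $\mathbb R^{2r-1}$ by
$$\Phi(v)=(v;f(v)),\qquad f(v_0;y)=\big((1+\theta)\bar y+v_0\big)\mathbf 1-y .$$
Note that $\|f(v)\|_\infty\le4\|v\|_\infty$.

Let $\mathcal G$ be the image under $\Phi$ of the anchors and probes. The groups $G_k$ consist of the probes indexed by the disjoint sets of Lemma 10. The bounds on $N$ and $\eta$ follow from that lemma.

The first coordinate of $p_w$ is $v_0=\frac{m(1-h)}{m+1}+\|w-\mathbf 1\|^2\in[0.6,1]$. Its other coordinates $2v_0-w_i^2$ lie in $[0,2]$ and differ from one another by at most $4\tau$. Hence $\Phi(p_w)\ge0$. The embedded anchors are non-negative because they lie in the non-negative cones built for (i) below. All anchors and probes have $\|v\|_\infty\le2$, so $\|\Phi(v)\|^2\le128r$.

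**Two identities.** Call $b\in\mathbb R^m$ *balanced* if $\bar b=1$ and $\|b-\mathbf 1\|_\infty\le\frac1{100m}$. All points of $\Delta$ are balanced. For balanced $b$, let $g_b=(0;b)=q(-b,-1)$. By linearity,
$$q(u,z)=\sum_{i=1}^m(u_i-zb_i)\,a_i-z\,g_b,\tag{6}$$
and therefore
$$q(u,z)=\sum_{i=1}^m(u_i-zb_i)\Big(a_i-\frac{g_b}{b_i}\Big)+\Big(\sum_{i=1}^m\frac{u_i}{b_i}-(m+1)z\Big)g_b.\tag{7}$$
For $w\in\Delta$, let $\chi(w,b)=\sum_i(w_i-b_i)^2/b_i=\sum_iw_i^2/b_i-m$. The coefficients of a probe in (7) satisfy
$$w_i^2-z_*b_i\ge\frac{1-h}{m+1}-2\tau-\frac1{100m}>0,\qquad\sum_i\frac{w_i^2}{b_i}-(m+1)z_*=\chi(w,b)-h.\tag{8}$$

**Proof of (i).** Let $G_k$ be indexed by $G(b)$, with $b\in\Delta$. Take the rows of $H_k$ to be $\Phi(g_b)$ and $\Phi(a_i-g_b/b_i)$ for $1\le i\le m$.

These rows are non-negative. For the first, $f(g_b)=(1+\theta)\mathbf 1-b$ has entries in $[0,2\tau]$. The vector $a_i-g_b/b_i$ has entries $1$, $0$ and $2-b_j/b_i>0$. Finally, the entries of $f(a_i)$ are at least $1/2$, which exceeds those of $f(g_b)/b_i$.

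All coefficients in (7) are non-negative for $a_1,\dots,a_m$. For $a_0$ they are $x_i=b_i-1+\tau\ge0$ and $1+\sum_ix_i/b_i>0$. So the cone contains the anchors. If $w\notin G(b)$, then
$$\chi(w,b)\ge\Big(\frac m{m-1}\Big)^2\frac{\rho^2}{1+\tau}\ge h,$$
and the cone contains $\Phi(p_w)$ by (8).

For every $w$, the cone contains $\Phi(p_w+hg_b)$. So each of the at most $\mu$ remaining probes has squared distance at most $h^2\|\Phi(g_b)\|^2\le(150r^2\eta)^2\cdot2r$. This proves (i) with $\Gamma=45000r^5\mu$.

**Proof of (iii).** We have $q(u,z)=-za_0+\sum_{i\ge1}(u_i-(1-\tau)z)a_i$. By the formula for the inverse of $q$, both $|z|$ and $|u_i|$ are at most $3\|q(u,z)\|_\infty$. Hence
$$\|x\|_1\le6r\Big\|\sum_{i=0}^mx_ia_i\Big\|_\infty\quad\text{for all }x\in\mathbb R^r.\tag{9}$$
So the embedded anchors satisfy (iii).

**Proof of (ii).** Suppose that every vector of $\mathcal G$ is within $\eta$ of $C_H$. Let $H'$ consist of the first $r$ columns of $H$, and let $C'$ be the cone of its rows. Choose $\hat a_i\in C_H$ within $\eta$ of $\Phi(a_i)$, and let $a_i'\in C'$ consist of its first $r$ coordinates. Since $\eta\le1/(12r)$, (9) gives
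$$\|x\|_1\le12r\Big\|\sum_{i=0}^mx_ia'_i\Big\|_\infty.\tag{10}$$
So the $a'_i$ are linearly independent. It follows that $H'$ is invertible and that the $\hat a_i$ span the row space of $H$.

*Step 1: one generator is close to some $g_b$.* The linear function $v_0-2m\tau\bar y$ is negative at $a_0'$, so it is negative at some row $g$ of $H'$. Rescale that row of $H$ so that
$$g=(\xi;b),\qquad\bar b=1,\qquad0\le\xi<2m\tau=\frac1{500m^3}.$$
Since $b\ge0$, we have $\|g\|_\infty\le r$. By (10), the full row of $H$ is $\sum_ix_i\hat a_i$ with $\|x\|_1\le12r^2$.

Coordinates $r+1,\dots,2r-1$ of $\hat a_i$ are within $5\eta$ of those of $f(a_i')$. The same coordinates of the row are therefore within $60r^2\eta\le\rho^2$ of those of $f(g)$. They are non-negative, so
$$b_i\le1+\theta+\xi'\quad\text{for all }i,\qquad\text{where }\xi'=\xi+\rho^2 .$$
As $\bar b=1$, this gives $\|b-\mathbf 1\|_\infty\le m(\theta+\xi')\le\frac1{100m}$, so $b$ is balanced. It also gives $\|b-\mathbf 1\|_1\le2m(\theta+\xi')$.

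The point $\mathbf 1+\frac\theta{\theta+\xi'}(b-\mathbf 1)$ lies in $\Delta$ and is within $2m\xi'$ of $b$. So some $w\in\mathcal W$ satisfies
$$\|w-b\|^2\le(\rho+2m\xi')^2\le\Big(1+\frac1{4m}\Big)\rho^2+18m^3\xi'^2 .$$
Using $1/b_i\le1+\frac1{50m}$ and $\xi'^2\le2\xi^2+2\rho^4$, we obtain
$$\chi(w,b)-h\le-\frac{\rho^2}{2m}+40m^3\xi^2+40m^3\rho^4\le-\frac{\rho^2}{2m}+\frac\xi4+\frac{\rho^2}{100r}.\tag{11}$$

*Step 2: non-negativity bounds its coefficient.* Let $\ell(v)$ be the coefficient of $g$ when $v\in\mathbb R^r$ is expanded in the rows of $H'$. These rows are non-negative. So for $v\in C'$ we have $\ell(v)\ge0$ and $\ell(v)g\le v$ entrywise.

In particular $\ell(a_i')\in[0,2]$ for all $i$, and (10) gives $|\ell(v)|\le24r\|v\|_\infty$ for all $v$. For $i\ge1$, the coordinate $y_i$ of $a_i$ equals $1$. Hence $\ell(a_i')\le(1+\eta)/b_i$, and
$$\ell(a_i)\le1/b_i+25r\eta .$$
Suppose that $u-zb\ge0$ and that the first coordinate of $q(u,z)$, which equals $\sum_i(u_i-zb_i)$, is at most $1$. Then (6) gives
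$$\ell(q(u,z))\le\sum_i\frac{u_i}{b_i}-mz-z\,\ell(g_b)+25r\eta.\tag{12}$$

*Step 3: a lower bound on $\ell(g_b)$.* Let $z'=2-\frac1m\ge\frac32$, so that $(1;0)=q(2\cdot\mathbf 1,z')$. Since $b$ is balanced, $2-z'b_i\ge0$ and $\sum_i1/b_i=m+\chi(\mathbf 1,b)\le m+0.01$. So (12) gives $\ell(1;0)\le1.1-z'\ell(g_b)$. Since $g=g_b+\xi\cdot(1;0)$,
$$1=\ell(g)\le(1-z'\xi)\,\ell(g_b)+1.1\xi .$$
Therefore $\ell(g_b)\ge\frac{1-1.1\xi}{1-1.5\xi}\ge1+0.4\xi$.

*Step 4: a probe is cut off.* By (8), inequality (12) applies to $p_w$. Using $z_*\ge2/3$, Step 3 and then (11), we get
$$\ell(p_w)\le\chi(w,b)-h-\frac\xi4+25r\eta\le-\frac{\rho^2}{2m}+\frac{\rho^2}{100r}+25r\eta<-24r\eta .$$
The last step holds because $\frac{\rho^2}{100r}=r\eta$ and $\frac{\rho^2}{2m}>50r\eta$. But $p_w$ is within $\eta$ of $C'$, on which $\ell\ge0$, so $\ell(p_w)\ge-24r\eta$. This is a contradiction. ∎

### B.3 Proof of Theorem 5

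**The instances.** Apply Lemma 6 with an $M$ to be chosen below. Let $Z=300r^2sM$ and $\zeta^2=\nu Z/s$. Both choices of $M$ will ensure $\zeta\le\eta$. Given a set $S_i\subseteq[N]$, server $i$ holds

- the vectors of $\mathcal G$ that lie in no group,
- the groups $G_k$ with $k\in S_i$, and
- the noise row $\zeta e_{2r}$.

Then $\|P\|_F^2\le s(128r(M+r)+1)\le Z$. The noise rows are orthogonal to all other rows, so (iii) gives $\sigma_{r+1}^2(P)\ge s\zeta^2=\nu Z$. Thus every instance satisfies $\mathrm{OPT}\ge\nu\|P\|_F^2$.

Suppose some group is held by at most $j$ servers. Then $\mathrm{OPT}\le\nu Z+j\Gamma\eta^2$ by (i), and a correct output satisfies
$$\mathrm{cost}(P,H)\le2\alpha\nu Z+\alpha j\Gamma\eta^2.\tag{13}$$
For each $H$, fix a vector $v(H)\in\mathcal G$ at distance more than $\eta$ from $C_H$, as given by (ii).

Below, $c>0$ is a small absolute constant. We may assume that the chosen $M$ is at least $1$, since otherwise the claimed bound is vacuous.

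**(a)** In set disjointness, server $i$ holds $X_i\subseteq[N]$, and the task is to decide whether $\bigcap_iX_i$ is empty. In the coordinator model this needs $\Omega(sN)$ bits when $s=\Omega(\log N)$ (Braverman et al., 2013, Theorem 1.1). It needs $\Omega(N)$ bits for every $s\ge2$ (Kalyanasundaram and Schnitger, 1992). So it always needs $\Omega(sN/\log(2N))$ bits.

Let $M=\lfloor(cr^{-26}/(\alpha s\nu))^\gamma\rfloor$. Since $1/\gamma=1+\frac4{r-2}$, the lower bound on $\eta$ gives $2\alpha\nu Z\le\eta^2$. Run the protocol with $S_i=[N]\setminus X_i$. If $v(H)$ lies in a group $G_k$, the coordinator asks every server whether $k\in X_i$. It reports an intersection exactly when all of them say yes. This adds $O(s\log(2N))$ bits.

An empty intersection is always reported correctly. If the intersection is nonempty, then (13) with $j=0$ shows that a correct output has cost at most $\eta^2$. So no server holds $v(H)$, which means that $v(H)\in G_k$ for some $k\in\bigcap_iX_i$.

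The protocol therefore uses $\Omega(sN/\log(2N))-O(s\log(2N))$ bits, which is $\Omega(sN/\log(2N))-O(s)$. Substituting $N\ge M/(32r^4\ln(M+1))$ proves (a).

**(b)** Let $s'=\lfloor s/2\rfloor$, $\beta=1/(2\alpha\Gamma)$ and $M=\lfloor(cr^{-26}/(\alpha\nu))^\gamma\rfloor$. Then $2\alpha\nu Z\le s'\eta^2/2$.

Arrange the servers in $s'$ pairs, and give a leftover server no groups. For $x\in\{0,1\}^{s'\times N}$, give $G_k$ to the first server of pair $i$ if $x_{ik}=1$, and to the second server otherwise.

Suppose the protocol uses $L$ bits. The transcript determines $H$, and hence the group $G_{k^*}$ that contains $v(H)$, if there is one. Classify the matrices $x$ by their transcript and, when $k^*$ exists, by their column $k^*$. There are at most $2^{L+1+s'}$ classes.

We claim that within a class $F$, every column $k$ has more than $\beta s'$ constant entries. Suppose not, and build a new input as follows. For each pair $i$ whose entry $x_{ik}$ varies over $F$, give each of its two servers the data it has in some member of $F$ in which it does not hold $G_k$. Give all other servers their data from one fixed member of $F$.

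Each server's data is consistent with the transcript of $F$. So the new input produces the same transcript and the same $H$. At most $\beta s'$ servers hold $G_k$, so (13) gives $\mathrm{cost}(P,H)\le s'\eta^2$. However, either $v(H)$ lies in no group or column $k^*$ is constant on $F$. In both cases at least $s'$ servers hold $v(H)$, so $\mathrm{cost}(P,H)>s'\eta^2$. This proves the claim.

Every class thus has at most $2^{(1-\beta)s'N}$ members, and so $L+1+s'\ge\beta s'N$. Substituting the bounds on $N$ and $\Gamma$ proves (b). ∎

### B.4 Proof of Proposition 7

Give server $1$ a uniformly random row $p\in\{0,1\}^d$, and give the other servers zero rows. Then $\mathrm{OPT}=0$, so the row space of a correct $H$ passes within $\sqrt d/10$ of $p$.

The ball of radius $\sqrt d$ in that row space has a $(\sqrt d/10)$-net of size at most $21^r$, and $p$ is within $\sqrt d/5$ of a net point. Binary vectors within $\sqrt d/5$ of one point have pairwise Hamming distance at most $4d/25$, so there are at most $2^{2d/3}$ of them. A correct $H$ therefore leaves at most $21^r2^{2d/3}$ candidates for $p$.

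By Fano's inequality, the output of each server carries at least $\frac23(\frac d3-r\log_221)-1\ge d/10$ bits of information about $p$. Each of the servers $2,\dots,s$ must therefore exchange $\Omega(d)$ bits with the coordinator in expectation. Summing over these servers proves the proposition. ∎
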